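# Lower Bounds on Memory in the Mean-Field Dynamics of Alternating Minimization for Bilinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Okajima and Takahashi derived mean-field equations for full-batch alternating minimization in bilinear regression. From a numerical solution, they concluded that late iterations retain only short-term memory. We prove two lower bounds on the memory of these equations for the quadratic loss. Both hold at every sample ratio, positive ridge parameter and initial overlap, and after discarding any finite number of iterations.

First, if all moments of the predictions stay bounded in time, the mass of the memory kernel at lags $n$ and above has limit superior at least $c\,n^{-3/2}$. The moment condition is automatic when the total weight of the past is eventually bounded by a constant below one. Second, with no moment condition, the mean absolute response of a sample to its past fields admits no bound that is summable in the lag. The results concern the mean-field equations, whose derivation from the finite system we do not revisit.

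## 1 Introduction

Given an objective $\mathcal L(\boldsymbol u,\boldsymbol v)$ and a starting point $\boldsymbol u^0$, alternating minimization (AM) computes

$$
\boldsymbol v^t=\arg\min_{\boldsymbol v}\mathcal L(\boldsymbol u^{t-1},\boldsymbol v),\qquad \boldsymbol u^t=\arg\min_{\boldsymbol u}\mathcal L(\boldsymbol u,\boldsymbol v^t).
$$

In bilinear regression with fresh data at every step, its high-dimensional behavior follows a Markovian recursion [2]. Reusing the data couples all iterations. Okajima and Takahashi [1] computed this coupling by the replica method and obtained an effective process with memory kernels $\hat q_u^{st},\hat q_v^{st}$. Rigorous finite-time descriptions of this kind have since been obtained for smooth, strongly convex-concave updates [3].

After solving their equations for twenty iterations, the authors of [1] concluded that long memory belongs to the early evolution and that only short-term memory acts later. They left the long-time limit open.

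Short memory is the usual route to such a limit. Exponential decay of the response is assumed in the fixed-point analysis of [4], and a related stationarity assumption is made in [5]. Such properties have been proved for Langevin dynamics under a log-Sobolev inequality [6], and for gradient descent in a benign region of a loss with bounded curvature [7]. In the opposite direction, persistent memory has been observed numerically in spherical spin glasses [8]. We know of no earlier polynomial lower bound on the memory in the equations of [1].

Our argument borrows from the physics of glasses. There, anharmonic oscillators in random fields explain the $\omega^4$ density of soft modes [9]. The closest work is that of Bouchbinder et al. [10], whose static replica calculation finds a fraction $\varepsilon^{5/2}$ of oscillators with stiffness below $\varepsilon$ on a critical line. The count in Lemma 6(c) is of this kind. It is also known that the square loss of phase retrieval loses local convexity at proportional sample sizes [11]. The work here is to show that the dynamics must populate soft configurations if its memory fades, and that their contributions to the kernel cannot cancel.

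**Summary of main results.** We study the equations of [1] for the quadratic loss, with any sample ratio $\kappa>0$, ridge $\lambda>0$ and initial overlap $m_0\in[0,1]$.

- If the moments of the predictions are bounded in time, the kernel has tail mass at least $c\,n^{-3/2}$ (Theorem 1). It then cannot decay exponentially, or as $n^{-p}$ with $p>5/2$.
- Without any assumption, either this tail bound holds or the total weight of the past has limit superior at least one (Corollary 1).
- Without any assumption, the mean absolute response of one sample has no summable bound in the lag (Theorem 2).

All three statements ignore an arbitrary initial segment of the dynamics, so they cannot be attributed to the early transient.

## 2 The model

### 2.1 Mean-field equations

One observes $y_\mu=(\boldsymbol A_\mu^{\mathsf T}\boldsymbol u^\star)(\boldsymbol B_\mu^{\mathsf T}\boldsymbol v^\star)$ for $\mu\le P$. The targets are standard Gaussian vectors in $\mathbb R^N$, the covariates have independent $\mathcal N(0,1/N)$ entries, and $P/N\to\kappa$. AM is applied to

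$$
\mathcal L=\frac12\sum_{\mu}\big(y_\mu-(\boldsymbol A_\mu^{\mathsf T}\boldsymbol u)(\boldsymbol B_\mu^{\mathsf T}\boldsymbol v)\big)^2+\frac\lambda2\big(|\boldsymbol u|^2+|\boldsymbol v|^2\big),
$$

from a Gaussian vector with correlation $m_0$ to $\boldsymbol u^\star$.

The limit in [1] consists of a coordinate process and a sample process. Time sums start at $1$ unless indicated. Define lower triangular matrices $\Gamma_u,\Gamma_v$ by

$$
\Gamma^{tt}=\lambda+\hat q^{tt}>0,\qquad \Gamma^{ts}=-\hat q^{st}\quad(s<t).
$$

**Coordinate process.** Let $u^\star,u^0,v^\star$ be standard Gaussians, with $\mathbb E[u^\star u^0]=m_0$ and $v^\star$ independent of the others. With independent centered Gaussian processes $x_u,x_v$, set

$$
\sum_{s\le t}\Gamma_u^{ts}u^s=x_u^t+\hat m_u^tu^\star+\hat R^tu^0,\qquad 
\sum_{s\le t}\Gamma_v^{ts}v^s=x_v^t+\hat m_v^tv^\star. \tag{1}
$$

**Sample process.** Let $(h^\star,h^0,h^1,\dots)$ and $(k^\star,k^1,\dots)$ be independent copies of $(u^\star,u^0,u^1,\dots)$ and $(v^\star,v^1,\dots)$. Put $y=h^\star k^\star$ and $a^0=h^0$. The predictions $a^t,b^t$ and forces $f^t,g^t$ are defined by

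$$
\begin{aligned}
g^t&=a^{t-1}(y-a^{t-1}b^t)=\sum_{s\le t}\Gamma_v^{ts}(b^s-k^s),\\
f^t&=b^t(y-a^tb^t)=\sum_{s\le t}\Gamma_u^{ts}(a^s-h^s).
\end{aligned}\tag{2}
$$

Here $a^t$ and $b^t$ represent $\boldsymbol A_\mu^{\mathsf T}\boldsymbol u^t$ and $\boldsymbol B_\mu^{\mathsf T}\boldsymbol v^t$.

**Self-consistency.** The coefficients satisfy

$$
\begin{gathered}
\Gamma_u^{ts}=\lambda\delta_{st}-\kappa\,\mathbb E\frac{\partial f^t}{\partial h^s},\qquad
\mathbb E[x_u^sx_u^t]=\kappa\,\mathbb E[f^sf^t],\\
\hat m_u^t=\kappa\,\mathbb E\frac{\partial f^t}{\partial h^\star},\qquad
\hat R^t=\kappa\,\mathbb E\frac{\partial f^t}{\partial h^0}.
\end{gathered}\tag{3}
$$

The same equations, without $\hat R$, hold with $(v,g,k)$ in place of $(u,f,h)$. Derivatives treat the fields as independent arguments and keep the coefficients fixed.

These are the saddle point equations of [1], with the derivative indices read as in its appendix on numerical evaluation. In its notation, $\chi^{st}=(\Gamma^{-1})^{ts}$, $z^t=\chi_u^{tt}f^t$ and $w^t=\chi_v^{tt}g^t$. Appendix D shows that they have a unique solution.

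Write $r^t=a^t-h^t$. Solving (2) gives

$$
a^t=\frac{\Gamma_u^{tt}p^t+b^ty}{\Gamma_u^{tt}+(b^t)^2},\qquad p^t=h^t+\frac1{\Gamma_u^{tt}}\sum_{s<t}\hat q_u^{st}r^s, \tag{4}
$$

and likewise for $b^t$, with $a^{t-1}$ as the frozen factor. At each finite time, all variables and their derivatives are therefore smooth functions of polynomial growth in the fields. The diagonal part of (3) reads

$$
\kappa\,\mathbb E\,\pi^t=1-\frac{\lambda}{\Gamma_u^{tt}},\qquad \pi^t=\frac{(b^t)^2}{\Gamma_u^{tt}+(b^t)^2}. \tag{5}
$$

We write $\|\cdot\|$ for the $L^2$ norm, and omit the $v$-version of a statement when it is identical.

### 2.2 Measures of memory

Fix any time $s_0\ge1$. Dependence on earlier times will be ignored. The *tail mass* of the kernels and the *total weight of the past* are

$$
\begin{aligned}
T(n)&=\limsup_{t\to\infty}\sum_{s=s_0}^{t-n}\big(|\hat q_u^{st}|+|\hat q_v^{st}|\big),\\
W&=\limsup_{t\to\infty}\max_{\bullet\in\{u,v\}}\sum_{s=s_0}^{t-1}\frac{|\hat q_\bullet^{st}|}{\lambda+\hat q_\bullet^{tt}}.
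\end{aligned}
$$

The summands in $W$ are the absolute autoregression coefficients of (1).

The kernels average a random response over samples. To measure the response before averaging, put $X^t=(a^t,b^t,f^t,g^t)$ and define the *influence*

$$
I^{st}=\mathbb E\Big|\frac{\partial X^t}{\partial h^s}\Big|+\mathbb E\Big|\frac{\partial X^t}{\partial k^s}\Big|,\qquad J(n)=\limsup_{t\to\infty}\sum_{s=s_0}^{t-n}I^{st}.
$$

## 3 Lower bounds on the memory

Throughout, $\kappa>0$, $\lambda>0$, $m_0\in[0,1]$ and $s_0\ge1$ are arbitrary. Constants may depend on them.

### 3.1 Memory kernel and single-sample influence

**Theorem 1.** *Assume that*

$$
\sup_t\mathbb E\big[|a^t|^p+|b^t|^p\big]<\infty\quad\text{for every }p\ge1. \tag{M}
$$

*Then there is $c>0$ such that $T(n)\ge c\,n^{-3/2}$ for all $n\ge1$.*

**Corollary 1.** *If $W<1$, then (M) holds. Consequently, either $W\ge1$, or there is $c>0$ with $T(n)\ge c\,n^{-3/2}$ for all $n$.*

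The memory can therefore never be both of total weight below one and exponentially decaying. Before averaging over samples, the conclusion is stronger and needs no hypothesis.

**Theorem 2.** *Either $J(0)=\infty$ or $\inf_nJ(n)>0$. In particular,*

$$
\sum_{n\ge0}\ \sup_{s\ge s_0}I^{s,s+n}=\infty .
$$

The proofs are in Appendices B and C.

### 3.2 Outline of the derivation

AM decreases the loss, so its steps become small. If the memory fades, the sums in (2) then collapse, and $(a^t,b^t)$ approaches a critical point of the potential

$$
\frac{\gamma_u}2a^2+\frac{\gamma_v}2b^2+\frac12(y-ab)^2-\psi_1a-\psi_2b .
$$

Given the early history, the field $\psi$ is a nondegenerate Gaussian.

For large $y$, a critical point cannot be chosen continuously in $\psi$. Fading influence would provide such a choice, which proves Theorem 2.

For positive $\gamma_u,\gamma_v$, a single well splits in two at the cusp $y=\sqrt{\gamma_u\gamma_v}$, $\psi=0$. Since $y$ is unbounded, this cusp is populated at every $\kappa$. At least a fraction of order $n^{-5/2}$ of the samples have stiffness below a small multiple of $1/n$. Each contributes order $n$ to the kernel at lags $n$ and above. Under (M) no sample contributes with the opposite sign, which gives $n\cdot n^{-5/2}=n^{-3/2}$.

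## 4 Characterization of the late-time dynamics

The lemmas of this section are proved in Appendix A. None assumes that the iterates converge.

### 4.1 Slow variation and the static limit

**Lemma 1.** *The sequences $u^t,v^t,h^t,k^t,a^t,b^t$ are bounded in $L^2$, and their increments tend to zero in $L^2$. The forces are bounded in $L^1$. Moreover $\lambda\le\Gamma_u^{tt},\Gamma_v^{tt}\le\Lambda$ for a constant $\Lambda$.*

Let $Z$ collect the early fields $h^\star,k^\star,h^0$ and $h^s,k^s$ for $1\le s<s_0$. When $m_0=1$, we identify $h^0$ with $h^\star$ and list it once.

**Lemma 2.** *The Gaussian vector $Z$ is nondegenerate. The vector obtained from it by replacing each $h^s,k^s$ with $a^s,b^s$ has a density.*

We say that the kernels *fade* if

$$
\sup_t\sum_{s=s_0}^t\big(|\Gamma_u^{ts}|+|\Gamma_v^{ts}|\big)<\infty\quad\text{and}\quad T(n)\to0. \tag{F}
$$

For real $\gamma_u,\gamma_v$, define

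$$
\Phi_y(a,b)=\big(\gamma_ua-b(y-ab),\ \gamma_vb-a(y-ab)\big).
$$

**Lemma 3.** *Assume (F). Along some sequence $t\to\infty$, the sums $\sum_{s=s_0}^t\Gamma_u^{ts}$ and $\sum_{s=s_0}^t\Gamma_v^{ts}$ have limits $\gamma_u$ and $\gamma_v$, and one of the following holds.*

*(i) $u^t,v^t,a^t,b^t\to0$ in $L^2$.*

*(ii) $\gamma_u\gamma_v\ne0$, and there are continuous functions $F,G$ such that*

$$
\Phi_y(a^t,b^t)-\psi^t\to0\ \text{ in probability},\qquad \psi^t=\big(\gamma_uh^t-F(Z),\ \gamma_vk^t-G(Z)\big).
$$

*In case (ii), the regression coefficients of $h^t,k^t$ on $Z$ converge, and their conditional variances have positive limits $\sigma_u^2,\sigma_v^2$.*

### 4.2 The stationary kernel

**Lemma 4.** *Assume (M). At each fixed lag, the entries of $\Gamma_u,\Gamma_v$ are bounded in time.*

*Suppose also that $(y,a^t,b^t)\to(y,a,b)$ in law along a sequence. For fixed $i,n\ge0$, the entries $\Gamma^{t-i,\,t-i-n}$ then converge along it to limits independent of $i$. Their generating series in the lag $n$ satisfy, as formal power series,*

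$$
\Gamma_\bullet(z)=\lambda+\kappa\,\mathbb E\,\Theta_\bullet(z),\qquad \Theta_\bullet=\frac{\Gamma_\bullet S_\bullet}{\Gamma_\bullet+S_\bullet},\qquad \bullet\in\{u,v\}. \tag{6}
$$

*Here, with $\zeta=2ab-y$,*

$$
S_u=b^2-\frac{z\zeta^2}{\Gamma_v(z)+a^2},\qquad S_v=a^2-\frac{z\zeta^2}{\Gamma_u(z)+b^2}.
$$

The next lemma excludes cancellation between samples.

**Lemma 5.** *In the setting of Lemma 4, for every value of $(y,a,b)$ and every $n\ge1$, the coefficients of $z^n$ in $\Theta_u$ and $\Theta_v$ are nonpositive.*

### 4.3 The single-sample map

The Jacobian determinant of $\Phi_y$ is

$$
\Delta=(\gamma_u+b^2)(\gamma_v+a^2)-(2ab-y)^2 .
$$

**Lemma 6.** *Let $\gamma_u\gamma_v\neq0$.*

*(a) The map $\Phi_y$ has finite fibers and is proper, uniformly for bounded $y$.*

*(b) If $y>2\max(|\gamma_u|,|\gamma_v|)$, then $\Phi_y$ has no continuous right inverse on $\mathbb R^2$.*

*(c) Suppose $\gamma_u,\gamma_v>0$. For all small $\varepsilon>0$ there is a set of pairs $(y,\psi)\in\mathbb R^3$ of volume at least $c\,\varepsilon^{5/2}$, contained in a fixed compact set, on which every solution of $\Phi_y(a,b)=\psi$ has $\Delta\le\varepsilon$.*

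## 5 Conclusion and discussion

For the quadratic loss, the short-term memory seen in [1] cannot be upgraded to exponential decay of a kernel of total weight below one, at any sample ratio. Before averaging over samples, even summable decay is impossible.

This does not conflict with the finite-time computations of [1]. Our constants come from compactness and may be very small when $\kappa$ is large or $\lambda$ is small.

Two questions remain open. We have not proved (M), so Corollary 1 retains the alternative $W\ge1$. We also do not claim that the exponent $3/2$ is attained. Theorem 2 suggests that $T(n)$ may not tend to zero at all, but proving this would require excluding cancellations at lags that grow with $t$.

## Appendix A. Derivation of the late-time description

### A.1 Proof of Lemma 1

For a finite combination $e=\alpha_\star u^\star+\sum_{s\ge0}\alpha_su^s$, set

$$
h[e]=\alpha_\star h^\star+\sum_{s\ge0}\alpha_sh^s,\qquad r[e]=\sum_{s\ge1}\alpha_sr^s,\qquad a[e]=h[e]+r[e].
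$$

By (1), the part of $e$ orthogonal to $u^\star,u^0$ is $\sum_{s\ge1}\alpha_s(\Gamma_u^{-1}x_u)^s$. By (2), $r=\Gamma_u^{-1}f$. The isometry $x_u^s\mapsto\sqrt\kappa f^s$ therefore sends this part to $\sqrt\kappa\,r[e]$. Hence

$$
\|h[e]\|=\|e\|,\qquad \sqrt\kappa\,\|r[e]\|\le\|e\|,\qquad \kappa\,\mathbb E\big[f^tr[e]\big]=\mathbb E[x_u^te]. \tag{7}
$$

Gaussian integration by parts, followed by (3) and (1), gives $\kappa\,\mathbb E[f^th[e]]=\mathbb E[(\lambda u^t-x_u^t)e]$. Adding the last identity in (7) yields

$$
\kappa\,\mathbb E\big[f^ta[e]\big]=\lambda\,\mathbb E[u^te]. \tag{8}
$$

Let $L(s,t)=\kappa\|y-a^sb^t\|^2+\lambda\|u^s\|^2+\lambda\|v^t\|^2$. Expanding the squares and applying (8) to $e=u^t-u^{t-1}$ gives

$$
L(t-1,t)-L(t,t)=\kappa\|b^t(a^t-a^{t-1})\|^2+\lambda\|u^t-u^{t-1}\|^2 .
$$

Similarly, $L(t,t)-L(t,t+1)\ge\lambda\|v^{t+1}-v^t\|^2$.

Thus $L$ is bounded along the iteration, and the increments of $u^t,v^t$ are square summable. By (7), the bounds transfer to the fields and predictions. Cauchy–Schwarz bounds the forces in $L^1$. Finally, (5) gives $\lambda\le\Gamma_u^{tt}\le\lambda+\kappa\|b^t\|^2$. ∎

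### A.2 Proof of Lemma 2

By (1) and (3), the conditional variance of $h^t$ given the earlier $h$-fields is

$$
\kappa\,(\Gamma_u^{tt})^{-2}\operatorname{dist}^2\big(f^t,\operatorname{span}\{f^s:s<t\}\big). \tag{9}
$$

The same holds for $k^t$ and $g^t$. We show inductively that these variances are positive.

If $g^1=0$, the $v$-version of (8) gives $v^1=0$. Then $b^1=0$ and $g^1=h^0y\ne0$, a contradiction. So $k^1$ has positive conditional variance.

Suppose that $k^t$ does. By (4),

$$
f^t=\frac{\Gamma_u^{tt}\,b^t(y-p^tb^t)}{\Gamma_u^{tt}+(b^t)^2},
$$

which is a nonconstant rational function of $b^t$ when $y\ne0$. The variable $b^t$ is affine in $k^t$ with positive slope, whereas $p^t,f^1,\dots,f^{t-1}$ do not involve $k^t$. Hence (9) is positive. The same argument leads from $h^t$ to $k^{t+1}$.

Finally, the map from fields to predictions is triangular, and each diagonal component is affine with positive slope. It is therefore a diffeomorphism. ∎

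### A.3 Proof of Lemma 3

We pass to subsequences freely. By Lemma 1 and (F),

$$
\Big\|\sum_{s=s_0}^t\Gamma_u^{ts}(r^s-r^t)\Big\|\to0 .
$$

Indeed, the terms at lags below $n$ vanish in the limit, and the others contribute at most $C\,T(n)$.

The remaining sum $F_t=\sum_{s<s_0}\Gamma_u^{ts}r^s$ lies in the finite-dimensional space $\mathcal F=\operatorname{span}\{f^s:s<s_0\}$. By (2) and Lemma 1 it is bounded in $L^1$, so we may assume that it converges. With the same argument for $v$, we obtain

$$
f^t-\gamma_u(a^t-h^t)-F\to0,\qquad g^t-\gamma_v(b^t-k^t)-G\to0 \tag{10}
$$

in $L^2$, where $F\in\mathcal F$ and $G\in\operatorname{span}\{g^s:s<s_0\}$. Since $a^t-a^{t-1}\to0$, this gives the convergence stated in (ii).

Let $\mathcal U=\operatorname{span}\{u^\star,u^0,\dots,u^{s_0-1}\}$. We may assume that the projection of $u^t$ on $\mathcal U$ converges and that $\operatorname{dist}(u^t,\mathcal U)\to\sigma_u$. Define $\sigma_v$ likewise.

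If $\gamma_u=0$, then $f^t\to F=\sum_{s<s_0}c_sf^s$. For $e=u^t-\sum c_su^s$, equation (8) gives

$$
\lambda\|e\|^2=\kappa\,\mathbb E\big[(f^t-F)\,a[e]\big]\to0,
$$

so $\sigma_u=0$. Consequently (ii) holds whenever $\sigma_u,\sigma_v>0$.

If $\sigma_u=0$, then $u^t$ converges in $L^2$ to some $e\in\mathcal U$. By (7) and (10), $a^t\to a=a[e]$ and $f^t\to f\in\mathcal F$ in $L^2$. Both limits are functions of $Z$. Two cases remain.

*Exactly one variance vanishes.* Suppose $\sigma_u=0<\sigma_v$, so that $\gamma_v\ne0$. A limit in law $(Z,k,b)$ of $(Z,k^t,b^t)$ satisfies

$$
f=b(y-ab),\qquad \gamma_vk=\gamma_vb+G-a(y-ab).
$$

Given $Z$, with $y\ne0$, the first equation allows at most two values of $b$. The second then allows at most two values of $k$, contradicting $\sigma_v>0$. The opposite case is symmetric.

*Both variances vanish.* Now $a$ is a linear form in $h^\star,a^0,\dots,a^{s_0-1}$, and $b$ is a linear form in $k^\star,b^1,\dots,b^{s_0-1}$. Let $\alpha_s,\beta_s$ be the coefficients of $a^s,b^s$. For some constants $c_s,d_s$,

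$$
\begin{aligned}
b(y-ab)&=\sum_{s<s_0}c_s\,b^s(y-a^sb^s),\\
a(y-ab)&=\sum_{s<s_0}d_s\,a^{s-1}(y-a^{s-1}b^s).
\end{aligned}
$$

By Lemma 2 these are polynomial identities, with $y=h^\star k^\star$. For $s\ge1$, differentiate the first in $a^s$ and the second in $b^s$:

$$
\alpha_sb^2=c_s(b^s)^2,\qquad \beta_sa^2=d_s(a^{s-1})^2 .
$$

If $c_s\ne0$, the first identity forces $\alpha_s\beta_s\ne0$. The monomial $(a^s)^2$ then occurs on the left of the second identity but not on the right.

Hence all $c_s$ vanish and $f^t\to0$. By (8), $u^t\to0$, so $a=0$. Then $g^t\to a(y-ab)=0$ in $L^2$, and $v^t\to0$. This is case (i). ∎

### A.4 Proof of Lemma 4

Let $\mathsf D_a,\mathsf D_b,\mathsf C_u,\mathsf C_v$ be diagonal in time, with respective entries

$$
(a^{t-1})^2,\qquad (b^t)^2,\qquad 2a^tb^t-y,\qquad 2a^{t-1}b^t-y.
$$

Let $\mathsf L$ be the one-step delay. Differentiating (2) in the fields $h^s$, $s\ge1$, gives

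$$
\delta f=\Gamma_u(\delta a-\delta h)=-\mathsf D_b\,\delta a-\mathsf C_u\,\delta b,\qquad (\Gamma_v+\mathsf D_a)\,\delta b=-\mathsf C_v\mathsf L\,\delta a .
$$

Eliminating $\delta a$ and $\delta b$ turns (3) into

$$
\Gamma_u=\lambda+\kappa\,\mathbb E\big[\mathsf S-\mathsf S(\Gamma_u+\mathsf S)^{-1}\mathsf S\big],\qquad \mathsf S=\mathsf D_b-\mathsf C_u(\Gamma_v+\mathsf D_a)^{-1}\mathsf C_v\mathsf L. \tag{11}
$$

For $\Gamma_v$, replace $\mathsf S$ by $\mathsf D_a-\mathsf C_v\mathsf L(\Gamma_u+\mathsf D_b)^{-1}\mathsf C_u$.

For $s<t$, the $(t,s)$ entry of (11) has the form

$$
\big(1-\kappa\,\mathbb E[\pi^t\pi^s]\big)\,\Gamma_u^{ts}=\kappa\,\mathbb E\,\Pi^{ts}. \tag{12}
$$

Here $\Pi^{ts}$ is a polynomial whose form depends only on $t-s$. Its arguments are $y$ and the following quantities at times between $s-1$ and $t$:

- the predictions;
- entries of $\Gamma_u,\Gamma_v$ at lags below $t-s$;
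- reciprocals of diagonal entries of $\Gamma_u+\mathsf D_b$ and $\Gamma_v+\mathsf D_a$, each at most $1/\lambda$.

By (5), Cauchy–Schwarz and $0\le\pi^t\le1$, the coefficient on the left of (12) is at least $\lambda/\Lambda$. Induction on the lag and (M) now give boundedness.

Along the given sequence, Lemma 1 shows that all predictions in a fixed window converge jointly to the same pair $(a,b)$. Every limit point $\gamma$ of a diagonal entry of $\Gamma_u$ solves

$$
\frac\lambda\gamma+\kappa\,\mathbb E\frac{b^2}{\gamma+b^2}=1,
$$

which has a unique positive solution. Condition (M) gives uniform integrability in (12). By induction, the entries at each lag converge, with limits independent of their position in the window. The limiting matrices are Toeplitz, and replacing $\mathsf L$ by $z$ in (11) gives (6). ∎

### A.5 Proof of Lemma 5

We iterate (6) on Pick functions, a standard device in random matrix theory. Fix $z_0>0$. Call $\varphi$ a *Pick function* if it is holomorphic on $\mathbb C\setminus[z_0,\infty)$, real on the ray $(-\infty,z_0)$, and has nonnegative imaginary part in the upper half-plane. We use two classical representations [12], in which $\mu$ is a positive measure on $[z_0,\infty)$.

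- Every Pick function equals $\varphi(0)+\beta z+\int\big(\frac1{x-z}-\frac1x\big)\,d\mu(x)$ with $\beta\ge0$. Its Taylor coefficients of positive order are therefore nonnegative.
- If also $\varphi\ge0$ on the ray, then $\varphi=\alpha+\int\frac{d\mu(x)}{x-z}$ with $\alpha\ge0$. Hence $z\varphi(z)$ is a Pick function.

For any law of $(y,a,b)$ with all moments finite, the recursion (12) shows that (6) has a unique formal solution with positive constant terms.

First suppose that $(y,a,b)$ lies in a bounded box. Put $\epsilon=\lambda/(4\max(1,\kappa))$, and choose $z_0$ with $2z_0\zeta^2/\lambda\le\epsilon$ on the box. Let $\mathcal C$ be the class of functions $\Gamma$ such that $-\Gamma$ is Pick and $\Gamma\ge\lambda/2$ on the ray.

Take $\Gamma_u,\Gamma_v\in\mathcal C$. Then $1/(\Gamma_v+a^2)$ is Pick, with values in $(0,2/\lambda]$ on the ray. So $-S_u$ is Pick and $S_u\ge-\epsilon$ there.

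The function $\Gamma_u+S_u$ is at least $\lambda/4$ on the ray. It has no other zeros, since a nonconstant Pick function has positive imaginary part in the upper half-plane. In that half-plane,

$$
\operatorname{Im}\Theta_u=\frac{|S_u|^2\operatorname{Im}\Gamma_u+|\Gamma_u|^2\operatorname{Im}S_u}{|\Gamma_u+S_u|^2}\le0 ,
$$

while $\Theta_u\ge-2\epsilon$ on the ray. Thus $-\Theta_u$ is Pick and $\lambda+\kappa\,\mathbb E\,\Theta_u\in\mathcal C$. The same holds for $v$.

Iterate (6), starting from the constant terms of the formal solution. These terms are preserved. The coefficient of $z^n$ in $\Gamma_u$ is updated by an affine map with slope

$$
\kappa\,\mathbb E\Big[\Big(\frac{b^2}{\Gamma_u(0)+b^2}\Big)^2\Big]<1,
$$

whose intercept is a continuous function of coefficients of lower order. By induction, all coefficients converge to those of the formal solution. The signs of the coefficients of $\Theta_u,\Theta_v$ pass to the limit.

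For a general law, replace $(y,a,b)$ by zero outside a growing box. Each coefficient of the formal solution converges, by (12) and dominated convergence. The signs are again preserved. ∎

### A.6 Proof of Lemma 6

(a) A solution of $\Phi_y(a,b)=\psi$ satisfies $b(\gamma_v+a^2)=\psi_2+ay$. If $y,\psi$ stay bounded and $|a|\to\infty$, then $b=O(1/|a|)$. Hence $\psi_1=\gamma_ua+o(1)$, which is impossible. By symmetry, $\Phi_y$ is uniformly proper.

Multiplying the first equation by $(\gamma_v+a^2)^2$ eliminates $b$ and leaves a polynomial of degree five in $a$. There is a similar polynomial for $b$, so the fibers are finite.

(b) Let $\Psi$ be a continuous right inverse. Its image is open by invariance of domain. It is also closed, being the fixed-point set of $\Psi\circ\Phi_y$. So $\Psi$ is onto and $\Phi_y$ is a homeomorphism.

However, $\Delta<0$ at the origin and $\Delta>0$ at $a=b=\sqrt{y/2}$. A homeomorphism of the plane cannot have both orientations.

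(c) Rescaling $a$ and $b$ by reciprocal factors reduces the problem to $\gamma_u=\gamma_v=\gamma$. This preserves $\Delta$ and changes $\psi$ by an invertible linear map. Put

$$
a_\pm=\frac{a\pm b}2,\qquad \psi_\pm=\frac{\psi_1\pm\psi_2}2,\qquad \tau=\gamma-y+a_+^2-a_-^2 .
$$

The equations and the determinant become

$$
a_+\tau=\psi_+,\qquad a_-(2\gamma-\tau)=\psi_-,\qquad \Delta=\tau(2\gamma-\tau-2ab)+4\gamma a_+^2. \tag{13}
$$

At $(y,\psi)=(\gamma,0)$ the only solution is the origin. Indeed, $a_+\ne0$ would give $\tau=0$, then $a_-=0$, and then $\tau=a_+^2>0$. Likewise, $a_-\ne0$ would give $\tau=2\gamma$, then $a_+=0$, and then $\tau<0$. By (a), all solutions are close to the origin when $(y,\psi)$ is close to $(\gamma,0)$.

Set $\bar a=\psi_-/(2\gamma)$ and $\delta=\gamma-y-\bar a^2$. Since $\bar a=a_-(1-\tau/2\gamma)$, we have $|a_-^2-\bar a^2|\le|\tau|/2$ in a small neighborhood. Also

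$$
\tau+(a_-^2-\bar a^2)=\delta+a_+^2 .
$$

For a small fixed $\varepsilon_0$, consider the set

$$
|\psi_-|\le\varepsilon_0,\qquad|\psi_+|\le\varepsilon^{3/2},\qquad0<\delta\le\varepsilon .
$$

Its volume is proportional to $\varepsilon^{5/2}$. On it, $\frac23(\delta+a_+^2)\le\tau\le2(\delta+a_+^2)$. The first equation in (13) then gives $a_+^2\le2\varepsilon$, so $\tau\le6\varepsilon$ and $\Delta\le C\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

### B.1 Proof of Theorem 1

The function $T$ is nonincreasing, so we may assume that $T(n)\to0$. Lemma 4 bounds the entries at short lags, and (F) follows.

Take the sequence from Lemma 3, refined so that $(Z,h^t,k^t,a^t,b^t)$ converges in law. By Lemmas 4 and 5,

$$
\Gamma_u(z)=\Gamma_u(0)-\sum_{n\ge1}q_nz^n,\qquad \Theta_u(z)=\Theta_u(0)-\sum_{n\ge1}\theta_nz^n,
$$

where $\theta_n\ge0$ and $q_n=\kappa\,\mathbb E\,\theta_n$. By (F), the $q_n$ are summable and $\Gamma_u(1)=\gamma_u$. The same holds for $v$. Fatou's lemma gives

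$$
T(n)\ge\sum_{m\ge n}q_m=\kappa\,\mathbb E\sum_{m\ge n}\theta_m. \tag{14}
$$

**Step 1: the limiting samples are stable.** Put

$$
D=\Gamma_u(0)+b^2,\qquad V(z)=\sum_{n\ge1}q_nz^n+\frac{z\zeta^2}{\Gamma_v(z)+a^2},\qquad H=\frac1{D-V}=\sum_{m\ge0}\frac{V^m}{D^{m+1}} .
$$

The series $V$ and $H$ have nonnegative coefficients, and $D-V=\Gamma_u+S_u$. Since $\Theta_u=\Gamma_u-\Gamma_u^2H$, equation (6) gives

$$
\kappa\,\mathbb E\,H=\frac\lambda{\Gamma_u^2}+\frac{\kappa-1}{\Gamma_u}.
$$

Take $z\in[0,1]$ with $\Gamma_u(z),\Gamma_v(z)>0$. The series on the right converges absolutely at $z$. By monotone convergence, $H(z)<\infty$ almost surely. Thus $\Gamma_u(z)+S_u(z)>0$ almost surely, and (6) holds at $z$ as an identity between numbers.

Suppose that one of $\Gamma_u,\Gamma_v$ vanishes in $[0,1]$, and let $z_*$ be the first such point. By symmetry, say $\Gamma_u(z_*)=0$. Since $S_u$ is nonincreasing, for $z<z'<z_*$ we have

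$$
S_u(z)\ge S_u(z')>-\Gamma_u(z') .
$$

Letting $z'\uparrow z_*$ gives $S_u(z)\ge0$ almost surely. Then (6) gives $\Gamma_u(z)\ge\lambda$ for all $z\in[0,z_*)$, a contradiction.

Hence $\gamma_u,\gamma_v>0$, and the stiffness

$$
\nu=D-V(1)=\frac{\Delta}{\gamma_v+a^2}
$$

is positive almost surely. Case (i) of Lemma 3 would now imply $y^2<\gamma_u\gamma_v$ almost surely, which is false. So case (ii) holds.

**Step 2: a soft sample has a heavy tail.** Let

$$
\theta(z)=\sum_{m\ge1}\theta_mz^m=\Theta_u(0)-\Gamma_u(z)+\Gamma_u(z)^2H(z).
$$

Since $0\le\Theta_u(0)\le\Gamma_u(0)\le\Lambda$, we have $\theta(1)\ge\gamma_u^2/\nu-\Lambda$.

The series $V$ has no constant term, so $V(z)\le zV(1)\le zD$ on $[0,1]$. It follows that $H(1-1/n)\le n/D$ and $\theta(1-1/n)\le\Lambda(n+1)$. For $n\ge2$, nonnegativity of the $\theta_m$ gives

$$
\sum_{m<n}\theta_m\le(1-1/n)^{-(n-1)}\,\theta(1-1/n)\le \mathrm e\Lambda(n+1).
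$$

Therefore $\sum_{m\ge n}\theta_m\ge\gamma_u^2/\nu-7\Lambda n$. This tail is always nonnegative, so (14) yields

$$
T(n)\ge\kappa\Lambda n\;\mathbb P\Big(\nu\le\frac{\gamma_u^2}{8\Lambda n}\Big). \tag{15}
$$

**Step 3: counting soft samples.** In the limit, $\Phi_y(a,b)=\psi$. Given $Z$, the field $\psi$ is Gaussian, with a fixed nondegenerate covariance and a mean continuous in $Z$.

Restrict to $1\le h^\star\le2$, use $y$ in place of $k^\star$, and restrict the other coordinates of $Z$ to $[-1,1]$. Lemma 2 then shows that, on every compact set, the law of $(y,\psi)$ dominates a positive multiple of Lebesgue measure.

Since $\nu\le\Delta/\gamma_v$, Lemma 6(c) gives $\mathbb P(\nu\le\varepsilon)\ge c\,\varepsilon^{5/2}$ for small $\varepsilon$. By (15), $T(n)\ge c\,n^{-3/2}$ for large $n$. Monotonicity extends this to all $n$, after decreasing $c$. ∎

### B.2 Proof of Corollary 1

Suppose $W<\rho<1$. By Lemma 1, $\sum_{s=s_0}^t|\Gamma_u^{ts}|$ is bounded. Hence

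$$
F_t=f^t-\sum_{s=s_0}^t\Gamma_u^{ts}r^s
$$

is bounded in $L^1$. It lies in the finite-dimensional space $\mathcal F$, so it is bounded in every $L^p$. The Gaussian variables $h^t$ are also bounded in every $L^p$.

Equation (4) gives $|a^t|\le|p^t|+|y|/(2\sqrt\lambda)$. For large $t$, therefore,

$$
\|r^t\|_{L^p}\le C_p+\rho\max_{s<t}\|r^s\|_{L^p}.
$$

Induction bounds $r^t$, and thus $a^t$, in $L^p$. The same applies to $b^t$. ∎

## Appendix C. Proof of Theorem 2

Assume that $J(0)<\infty$ and $J(n)\to0$. By (3), condition (F) holds. We exclude both cases of Lemma 3.

We use the linearization of (4) at fixed $y$:

$$
\delta a^t=\frac{\Gamma_u^{tt}\delta h^t+\sum_{s<t}\hat q_u^{st}(\delta a^s-\delta h^s)+(y-2a^tb^t)\,\delta b^t}{\Gamma_u^{tt}+(b^t)^2}, \tag{16}
$$

together with its counterpart for $\delta b^t$. A response at lag $n$ involves only $y$ and the predictions and kernel entries at times $t-n-1,\dots,t$.

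### C.1 The iterates cannot vanish

In case (i), refine the sequence so that the kernel entries in each fixed window converge. The predictions in such a window tend to zero by Lemma 1.

By (16), $\partial a^t/\partial h^{t-n}$ converges in probability to a polynomial $\Pi_n(y)$. It has degree $2n$ and leading coefficient at least $\Lambda^{-2n}$. Fatou's lemma gives $J(0)\ge\mathbb E|\Pi_n(y)|$.

Let $\ell=4\mathrm e\Lambda$. For every complex $z$,

$$
\frac1\ell\int_0^\ell\log|y-z|\,dy\ge\log\frac \ell{2\mathrm e}=\log(2\Lambda).
$$

Factoring $\Pi_n$ and applying Jensen's inequality gives $\ell^{-1}\int_0^\ell|\Pi_n|\ge4^n$. The density of $y$ is bounded below on $(0,\ell]$. Hence $J(0)\ge c\,4^n$ for every $n$, a contradiction.

### C.2 Fading influence yields a continuous right inverse

Now suppose that case (ii) holds along times $t=t_j$. Write $Y^s=(a^s,b^s)$.

**Step 1: freezing all but two Gaussian variables.** Let $\xi,\eta$ be the standardized residuals of $h^t,k^t$ given $Z$. For $s\le t$, decompose

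$$
h^s=\tilde h^s+\alpha_s\xi,\qquad k^s=\tilde k^s+\beta_s\eta,
$$

where $\alpha_s=\mathbb E[h^s\xi]$ and $\beta_s=\mathbb E[k^s\eta]$. These coefficients are uniformly bounded and vanish for the fields in $Z$. The collection $\Xi=(Z,\tilde h,\tilde k)$ is independent of $(\xi,\eta)$.

At fixed $\Xi$, each $Y^s$ is a smooth function of $(\xi,\eta)$. Since $J(0)<\infty$, its gradient satisfies $\mathbb E|\nabla Y^s|\le C$, uniformly in $s\le t$ and $j$.

Choose lags $n_i$ with $\sup_t\sum_{s=s_0}^{t-n_i}I^{st}\le4^{-i}$, and put

$$
B_i=\sum_{s=s_0}^{t-n_i}\Big(\Big|\frac{\partial Y^t}{\partial h^s}\Big|+\Big|\frac{\partial Y^t}{\partial k^s}\Big|\Big).
$$

Let $E_j=\min(1,|\Phi_y(Y^t)-\psi^t|)$ and $\varepsilon_j=\mathbb E E_j+1/j$, so that $\varepsilon_j\to0$. The variables

$$
\Omega_j=\sum_{i=0}^{t-1}2^{-i}\big(|Y^{t-i}|+|\nabla Y^{t-i}|\big)+\sum_{i\ge1}2^iB_i+\frac{E_j}{\varepsilon_j}
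$$

have uniformly bounded expectations.

Fix a closed ball $\mathcal K$ of values of $Z$ on which $y>2\max(|\gamma_u|,|\gamma_v|)$. It has positive probability by Lemma 2. For each $j$, we can therefore fix a value of $\Xi$, with $Z=Z_j\in\mathcal K$, at which the Gaussian integral of $\Omega_j$ over $(\xi,\eta)$ is at most $C/\mathbb P(\mathcal K)$.

The resulting deterministic maps $Y_j=Y^{t_j}:\mathbb R^2\to\mathbb R^2$ are bounded in the Sobolev space $W^{1,1}$ on every ball. By Rellich's theorem, a subsequence converges almost everywhere to a map $Y_\infty$. We may also assume that $Z_j$ converges.

With $y$ denoting the limiting label, the last term of $\Omega_j$ gives

$$
\Phi_y(Y_\infty)=\psi\ \text{ almost everywhere},\qquad \psi(\xi,\eta)=(\gamma_u\sigma_u\xi,\ \gamma_v\sigma_v\eta)+\text{const}. \tag{17}
$$

The affine map $\psi$ is invertible.

**Step 2: continuity on almost every line.** By Fubini and Fatou, the following holds for almost every $\eta$. The maps $Y_j(\cdot,\eta)$ converge almost everywhere, and along a subsequence the Gaussian integrals of $\Omega_j(\cdot,\eta)$ are bounded.

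Fix such an $\eta$, this subsequence, and a bounded interval of values of $\xi$. For each fixed $i$, the function $Y^{t-i}$ is bounded in $W^{1,1}$ on the interval, uniformly in $j$. In one dimension, this gives a uniform bound on its values.

By (16), all responses at lags below $n_i$ are then bounded on the interval, uniformly in $j$. The remaining part of $\partial_\xi Y_j$ is at most $CB_i$, whose integral is $O(2^{-i})$. Hence, for every $i$ and all large $j$,

$$
|Y_j(\xi,\eta)-Y_j(\xi',\eta)|\le C_i|\xi-\xi'|+C\,2^{-i}.
$$

These maps are bounded and equicontinuous. By Arzelà–Ascoli, $Y_\infty(\cdot,\eta)$ agrees almost everywhere with a continuous function. The same holds on almost every vertical line.

**Step 3: continuity in the plane.** Fix a point $\omega\in\mathbb R^2$. By Lemma 6(a), the fiber $\Phi_y^{-1}(\psi(\omega))$ is finite. Surround its points by disjoint closed balls of small radius $\varepsilon$. By properness and (17), on a small square around $\omega$ the map $Y_\infty$ takes values in these balls almost everywhere.

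By Step 2, the index of the ball is almost everywhere constant on almost every horizontal and vertical segment of the square. By Fubini, it is almost everywhere constant on the square. The essential oscillation of $Y_\infty$ there is at most $2\varepsilon$.

Since $\omega$ and $\varepsilon$ were arbitrary, $Y_\infty$ has a continuous version. Then $Y_\infty\circ\psi^{-1}$ is a continuous right inverse of $\Phi_y$, contradicting Lemma 6(b).

This proves the first assertion. If $\sum_n\sup_{s\ge s_0}I^{s,s+n}$ were finite, we would have $J(0)<\infty$ and $J(n)\to0$. The second assertion follows. ∎

## Appendix D. Solvability of the saddle point equations

We construct the $u$-step at time $t$ from the preceding steps. The $v$-step is identical. Equation (5) determines $\gamma=\Gamma_u^{tt}>0$ uniquely.

Let $\mathcal U_t=\operatorname{span}\{u^\star,u^0,\dots,u^{t-1}\}$. The remaining unknowns are the projection $w$ of $u^t$ on $\mathcal U_t$, the residual variance $\sigma^2$, and

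$$
d=\hat m_u^tu^\star+\hat R^tu^0+\sum_{s<t}\hat q_u^{st}u^s\in\mathcal U_t .
$$

The proof of Lemma 2 applies to the steps already constructed, so $d$ determines the $\hat q_u^{st}$ with $s<t$.

Write $h^t=h[w]+\sigma\xi$ with a fresh standard Gaussian $\xi$. Equation (2) reads $\gamma r^t=f^t+r[d]$, so $f^t$ is affine in $(w,d,\sigma\xi)$. The projection of (1) on $\mathcal U_t$, and (3) after integration by parts, become

$$
\begin{aligned}
\kappa\,\mathbb E\big[f^tr[e]\big]&=\mathbb E[(\gamma w-d)e],\\
\kappa\,\mathbb E\big[f^th[e]\big]&=\mathbb E[(d-(\gamma-\lambda)w)e]
\end{aligned}\qquad(e\in\mathcal U_t). \tag{18}
$$

Conversely, the second equation recovers (3) by linear independence. If $m_0=1$, only $\hat m_u^t+\hat R^t$ enters the process, and (3) defines the two terms separately.

The variable $\xi$ drops out of (18), leaving a square linear system for $(w,d)$. In its homogeneous version,

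$$
f=-(b^t)^2a,\qquad a=h[w]+\frac{f+r[d]}\gamma.
$$

Let $f_\perp$ be the part of $f$ orthogonal to the earlier forces. The first equation in (18) gives $\gamma r[w]=f-f_\perp+r[d]$, so $a[w]=a-f_\perp/\gamma$. Adding the two equations at $e=w$ gives

$$
\lambda\|w\|^2=\kappa\,\mathbb E\big[f\,a[w]\big]=-\kappa\|b^ta\|^2-\frac\kappa\gamma\|f_\perp\|^2 .
$$

Thus $w=0$ and $f=0$, and then $d=0$. So (18) has a unique solution.

Finally, (9) takes the form $\sigma^2=\sigma_0^2+\kappa\,\mathbb E[(\pi^t)^2]\,\sigma^2$, where $\sigma_0^2\ge0$ is already determined. By (5), the coefficient of $\sigma^2$ on the right is below one. This determines $\sigma^2\ge0$ and completes the step. ∎
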